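\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{theorem}[thm]{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\newtheorem{assumption}[thm]{Assumption}

\newcommand{\rset}{\mathbb{R}}
\newcommand{\zset}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Proximal Balancing with Minibatches of Links. Application to the Stability of Backpressure at Critical Load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Backpressure, also called Max-Weight, is the basic local rule for routing in networks whose traffic and links change unpredictably. Its queues are known to stay bounded when the adversary leaves a fixed fraction of the capacity unused. At critical load, boundedness was known for one destination, for two job types in load balancing, and for fixed traffic in a fixed network. We prove it for any number of commodities, with adversarial arrivals and adversarial links. Consider a directed network with $d$ queues and capacity at most $R$ at each node. If some clairvoyant schedule keeps all queues below $B$, then backpressure, started from the same state, keeps them below $3\cdot 4^d(B+R)$ at all times. The proof treats the rule as an inexact minibatch proximal gradient iteration and runs the recurrence of that method on many subspaces at once. An exponential factor cannot be avoided for this rule: it already occurs in a static network with unit capacities and two commodities.
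\end{abstract}

\section{Introduction}

A routing protocol has to decide what to send over each link before it knows which traffic will arrive or which links will remain available. A minimal requirement is stability: the queues should stay bounded whenever the traffic could have been carried with full knowledge of the future. In this paper we study queueing systems of the form
\begin{equation}\label{model}
q^{k+1}=q^k+b^k+\sum_{e\in I^k}\sum_{s\in\M_e}\lambda^k_{e,s}\,s,
\qquad \lambda^k_{e,s}\ge 0,\quad \sum_{s\in\M_e}\lambda^k_{e,s}=c^k_e .
\end{equation}
Here $q^k\in\rset^d$ lists the queue lengths in round $k$. An adversary chooses the arrivals $b^k$, a finite set $I^k$ of available links, and their capacities $c_e^k>0$. The protocol divides the capacity of each link $e$ among a finite set $\M_e$ of \emph{moves}.

The main example is routing with $n$ nodes and $m$ commodities. Commodity $j$ has a destination $t_j$ and a queue at every other node, so $d=m(n-1)$. Arrivals are nonnegative, and a directed link $e=(u,w)$ has the moves
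\[
\M_e=\{0\}\cup\{\mathbf e_{w,j}-\mathbf e_{u,j}:\ 1\le j\le m\},
\]
with the conventions $\mathbf e_{t_j,j}=0$ and $q_{t_j,j}=0$. \emph{Backpressure} \cite{TE} serves, on each link, a commodity with the largest positive differential $q_{u,j}-q_{w,j}$. A second example is load balancing with $m$ job types. There are no destinations, $d=mn$, jobs may be added or removed, and links are undirected, so $\M_e$ also contains the opposite moves.

The usual stability proof needs the traffic to fit into a fraction $1-\varepsilon$ of the capacities. The spare capacity then pays for an error that enters $\norm{q^k}^2$ in every round. At \emph{critical load}, $\varepsilon=0$, nothing pays for it, and the argument gives only $\norm{q^k}=\mathcal O(\sqrt k)$. Critical stability was established in several special cases between 2001 and 2007 \cite{ABBS,AKK,AJS}. As far as we know, the general question has remained open:
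\begin{quote}
Is backpressure stable at critical load when there are many commodities and an adversary controls both the arrivals and the links?
\end{quote}

We answer it using an idea of P\u{a}tra\c{s}cu, P\u{a}duraru and Irofti \cite{PPI}. They analyze a gradient step followed by an inexact proximal step on a minibatch of nonsmooth terms. Because they work with the optimality condition at the \emph{new} iterate, the changing terms enter their bound only through subgradients at one reference point. Backpressure is such an iteration, with the available links as the minibatch and a clairvoyant schedule supplying the reference subgradients.

\vspace{5pt}

\noindent\textbf{Contributions}. $(i)$ On every input, the queues of backpressure are at most $3\cdot4^d(B+R)$, where $B$ is the largest queue of any schedule with the same initial state and $R$ bounds the capacity at a node. In particular, the answer to the question is yes. We also obtain critical stability for load balancing with any number of job types (Theorem~\ref{th_main}).

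\noindent $(ii)$ For the exact proximal rule the bound does not depend on the capacities at all. The backpressure bound extends, with other constants, to interference constraints with bounded integer rates (Remark~\ref{rem_wireless}) and to weights given by any positive power of the queues (Theorem~\ref{th_power}).

\noindent $(iii)$ For every fixed $m\ge2$, the best factor in the backpressure bound is $2^{\Theta(n)}$ (Theorem~\ref{th_fib}). Exponential imbalance also occurs in undirected load balancing with three job types (Theorem~\ref{th_three}).

\subsection{Previous work}

Tassiulas and Ephremides \cite{TE} introduced backpressure for stochastic networks. Awerbuch and Leighton \cite{AL93,AL94} used local balancing to approximate multicommodity flows, also under changing capacities. Aiello, Kushilevitz, Ostrovsky and Ros\'en \cite{AKOR} treated adversarial arrivals in a static network, and Muthukrishnan and Rajaraman \cite{MR} treated adversarial load balancing. All these results require spare capacity.

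At critical load, Awerbuch, Berenbrink, Brinkmann and Scheideler \cite{ABBS} proved stability in dynamic networks with a single destination. Anshelevich, Kempe and Kleinberg \cite{AKK} used cut arguments to prove it for load balancing with one or two job types. The closest work is that of Andrews, Jung and Stolyar \cite{AJS}. They showed that multicommodity Max-Weight is stable in dynamic adversarial networks below critical load, and at critical load when both the traffic and the network are fixed. The subcritical result was extended to interference constraints in \cite{LJA}. For a fixed network, Sharifnassab, Tsitsiklis and Golestani \cite{STG} bounded the distance between Max-Weight and its fluid model by the cumulative deviation of the arrivals from a fixed rate. Liang and Modiano \cite{LM} compared Max-Weight with a clairvoyant policy under general adversaries, with bounds that grow with the time horizon.

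Other protocols are known to be stable at critical load when the paths are prescribed \cite{Gam}, or when the protocol can compute and track a feasible schedule for past input \cite{AZ05}. For wireless channels, Andrews and Zhang showed that an infinite set of rates can defeat every deterministic online scheduler \cite{AZ05}, and that adversarial user-dependent rates can force exponential queues for Max-Weight \cite{AZ06}. Our examples use unit capacities and no interference.

Lemma~\ref{lem_sign} below belongs to the family of the perceptron cycling theorem \cite{MP,BL}; see also \cite{AH,Mes}. The idea of proceeding through subspaces of increasing dimension comes from that literature. For whole packets and linear weights, boundedness with an unspecified constant could also be deduced from \cite{BL}, once the comparison \eqref{decomp}--\eqref{obtuse} is in place. Our potential gives a single-exponential constant, permits arbitrary real capacities, and adapts to nonlinear weights. None of the proofs relies on a cited result.

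\subsection{Preliminaries and notations}

We write $\norm{\cdot}$ for the Euclidean norm. A \emph{schedule} is any solution of \eqref{model} for the given input $(b^k,I^k,c^k)$. A move $s$ is \emph{used} on $e$ in round $k$ if $\lambda^k_{e,s}>0$.

\begin{assumption}\label{assump}
There are constants $L\ge1$ and $B\ge0$, and a horizon $K\le\infty$, such that:

\noindent $(i)$ Each $\M_e$ is a subset of $\zset^d$ that contains $0$ and has diameter at most $L$.

\noindent $(ii)$ Some schedule $\{z^k\}$ satisfies $\norm{z^k}_\infty\le B$ for all $k\le K$.
\end{assumption}

\noindent Condition $(i)$ holds with $L=2$ for directed links and $L=\sqrt8$ for undirected links. The \emph{reference schedule} in $(ii)$ may depend on the whole input and may have negative entries. With $K=\infty$, its existence is necessary for the stability of any protocol.

An input is \emph{$W$-admissible} if the rounds can be cut into consecutive blocks of length at most $W$ such that, on every block $J$,
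\begin{equation}\label{admissible}
0\in\sum_{k\in J}\Big(b^k+\sum_{e\in I^k}c_e^k\,\mathrm{conv}\,\M_e\Big).
\end{equation}
In routing, this says that the arrivals of a block can be carried by a multicommodity flow under the capacities summed over that block. This is the window adversary with no spare capacity. In load balancing, $\bar x$ denotes the vector $x$ with the mean of each job type subtracted, and \eqref{admissible} is imposed on $\bar b^k$.

Whenever $R>0$ appears, it bounds the total capacity of the links incident to any one node in any one round.

\section{Proximal Balancing with Minibatches}

To the arrivals and the links we associate the functions
\[
f(q;b)=-\ip{b}{q},\qquad h(q;e)=\max_{s\in\M_e}\,-\ip{s}{q}.
\]
For an undirected link, $h(q;e)=\max_j|q_{u,j}-q_{w,j}|$ is one term of a vector-valued graph trend filtering penalty. With these functions, the iteration of \cite{PPI} takes the following form.

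\begin{flushleft}
\textbf{Proximal Balancing with Minibatches (PB-M)}:\\
In round $k=0,1,\dots$:\\
1. Receive the arrivals $b^k$, the links $I^k$ and the capacities $c^k$.\\
2. Set
\begin{align*}
v^k&=q^k-\nabla f(q^k;b^k)=q^k+b^k,\\
q^{k+1}&=\arg\min_{q\in\rset^d}\ \sum_{e\in I^k}c_e^k\,h(q;e)+\frac12\norm{q-v^k}^2 .
\end{align*}
\end{flushleft}

The subdifferential $\partial h(q;e)$ is the convex hull of the vectors $-s$, where $s$ minimizes $\ip{s}{q}$ over $\M_e$. The optimality condition of the proximal step therefore says that \eqref{model} holds and that every used move is a best move at $q^{k+1}$. We call a schedule \emph{$\eta$-proximal} if, in every round and on every link,
\begin{equation}\label{inexact}
\ip{s-s'}{q^{k+1}}\le\eta\qquad\text{for every used move $s$ and every $s'\in\M_e$}.
\end{equation}
Thus PB-M is $0$-proximal.

In routing, PB-M preserves nonnegativity. Indeed, let $v^k\ge0$ and let $U$ be the set of nodes where commodity $j$ is negative in $q^{k+1}$. By \eqref{inexact} with $s'=0$, no flow of $j$ leaves $U$. The total of $j$ over $U$ is then nonnegative, so $U$ is empty.

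\subsection{Accuracy per iteration}

The dual of the proximal step minimizes $\norm{q^{k+1}}^2$ over the weights $\lambda^k$ allowed in \eqref{model}. When $I^k$ is a matching, the dual splits into one small problem per link, as in the balancing steps of \cite{AL93}. In general it couples the links. Backpressure replaces it by the following local decisions.

\begin{flushleft}
\textbf{Backpressure}: given $v^k=q^k+b^k\ge0$,\\
1. Each link $e$ selects a move $s_e\in\M_e$ that minimizes $\ip{s}{v^k}$. It selects $s_e=0$ if the minimum is zero. Other ties are broken arbitrarily.\\
2. If $s_e\ne0$, the link requests $c_e^k$ units from the queue that $s_e$ drains.\\
3. A queue meets all its requests if it can. Otherwise it divides its whole content among them arbitrarily, in whole packets when the data are integers. Unused capacity is assigned to the move $0$.
\end{flushleft}

\begin{lemma}\label{lem_bp}
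With directed or undirected links, backpressure is $5R$-proximal.
\end{lemma}
\begin{proof}
The only moves that can be used on $e$ are $s_e$ and $0$. If $0$ is used although $s_e\neq0$, then the queue drained by $s_e$ held less than $R$. Since $v^k\ge0$, this gives $-\ip{s_e}{v^k}\le R$. In all cases, a used move $s$ satisfies
\begin{equation}\label{slack_old}
\ip{s-s'}{v^k}\le R\qquad\forall s'\in\M_e .
\end{equation}
Finally, $\norm{q^{k+1}-v^k}_\infty\le R$ and $\norm{s-s'}_1\le4$.
\end{proof}

\noindent Common variants only change the constant. Leaving capacity unused when the best differential is below a threshold $\theta$ adds at most $\theta$ to $\eta$. The same holds, with $\theta=2R$, if a link never sends more than half of the differential. Selecting moves from queue estimates whose errors are at most $\theta$ adds at most $4\theta$.

\section{Queue bounds on every input}

Let $\mathcal A=\{a\in\zset^d:\norm a\le L\}$, and let $\mathcal S$ be the family of its linearly independent subsets, including the empty set. For $S\in\mathcal S$, let $P_S$ be the orthogonal projector onto $S^\perp$ and $G_S$ the Gram determinant of $S$, with $G_\emptyset=1$. Each $G_S$ is a positive integer. We use two elementary identities. If $a\in\mathcal A$ and $P_Sa\ne0$, then $S'=S\cup\{a\}$ belongs to $\mathcal S$ and
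\begin{equation}\label{gram}
G_{S'}=G_S\norm{P_Sa}^2,\qquad
\norm{P_{S'}x}^2=\norm{P_Sx}^2-\frac{\ip{a}{P_Sx}^2}{\norm{P_Sa}^2}.
\end{equation}
For $\delta>0$ define
\[
\kappa_S=\frac{\delta^2}{L^2}\cdot\frac{(2L)^{2|S|}}{G_S},
\qquad
\Phi_\delta(x)=\max_{S\in\mathcal S}\big\{\norm{P_Sx}^2+\kappa_S\big\}.
\]
Since $G_S\ge1$, we have
\begin{equation}\label{sandwich}
\norm x^2\le\Phi_\delta(x)\le\norm x^2+(2L)^{2d}\,\delta^2/L^2 .
\end{equation}
The offsets $\kappa_S$ are chosen so that an inequality valid up to $\delta$ becomes exact after projection.

\begin{lemma}\label{lem_sign}
Let $S$ attain the maximum in $\Phi_\delta(x)$. If $a\in\mathcal A$ and $\ip ax\le\delta$, then $\ip{a}{P_Sx}\le0$.
\end{lemma}
\begin{proof}
Comparing $S$ with the empty set gives $\norm{x-P_Sx}^2\le\kappa_S-\kappa_\emptyset$. As $\delta=L\sqrt{\kappa_\emptyset}$, it follows that
\[
t:=\ip{a}{P_Sx}=\ip ax-\ip{a}{x-P_Sx}
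\le L\big(\sqrt{\kappa_\emptyset}+\sqrt{\kappa_S-\kappa_\emptyset}\big)\le L\sqrt{2\kappa_S}.
\]
Suppose that $t>0$. Then $P_Sa\neq0$. Put $S'=S\cup\{a\}$ and $\gamma=L^2/\norm{P_Sa}^2\ge1$. By \eqref{gram}, $\kappa_{S'}=4\gamma\kappa_S$ and
\[
\norm{P_{S'}x}^2+\kappa_{S'}\ge\norm{P_Sx}^2-2\gamma\kappa_S+4\gamma\kappa_S>\norm{P_Sx}^2+\kappa_S .
\]
This contradicts the choice of $S$.
\end{proof}

We can now state the recurrence behind the explicit bounds.

\begin{theorem}\label{th_rec}
Under Assumption~\ref{assump}, let $\{q^k\}$ be an $\eta$-proximal schedule and put $x^k=q^k-z^k$. For every positive $\delta\ge\eta+L^2B$ and every $k<K$,
\[
\Phi_\delta(x^{k+1})\le\Phi_\delta(x^k).
\]
Consequently, for all $k\le K$,
\begin{equation}\label{general_bound}
\norm{q^k-z^k}\le\norm{q^0-z^0}+(2L)^d\Big(LB+\frac{\eta}{L}\Big).
\end{equation}
\end{theorem}
\begin{proof}
Let $\lambda$ and $\lambda^*$ be the weights of the two schedules in round $k$. The arrivals cancel in the difference. On link $e$ both families of weights sum to $c_e^k$, and hence
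\begin{equation}\label{decomp}
x^{k+1}-x^k=\sum_{e\in I^k}\ \sum_{s,s'\in\M_e}\frac{\lambda_{e,s}\lambda^*_{e,s'}}{c_e^k}\,(s-s').
\end{equation}
Consider a vector $a=s-s'$ with a positive coefficient in this sum. It belongs to $\mathcal A$, and $\norm a_1\le\norm a^2\le L^2$ because it is integral. The move $s$ is used, so \eqref{inexact} gives
\begin{equation}\label{obtuse}
\ip{a}{x^{k+1}}=\ip{a}{q^{k+1}}-\ip{a}{z^{k+1}}\le\eta+L^2B\le\delta .
\end{equation}
Let $S$ attain the maximum in $\Phi_\delta(x^{k+1})$. By Lemma~\ref{lem_sign}, each such $a$ satisfies $\ip{a}{P_Sx^{k+1}}\le0$. Summing in \eqref{decomp} yields
\[
\ip{x^{k+1}-x^k}{P_Sx^{k+1}}\le0 .
\]
We now expand the squared distance around the new iterate, as in \cite{PPI}, but inside $S^\perp$:
\begin{align*}
\norm{P_Sx^{k+1}}^2
&=\norm{P_Sx^k}^2+2\ip{x^{k+1}-x^k}{P_Sx^{k+1}}-\norm{P_S(x^{k+1}-x^k)}^2\\
&\le\norm{P_Sx^k}^2 .
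\end{align*}
Adding $\kappa_S$ gives $\Phi_\delta(x^{k+1})\le\norm{P_Sx^k}^2+\kappa_S\le\Phi_\delta(x^k)$. Iterating and using \eqref{sandwich}, we obtain
\[
\norm{x^k}^2\le\norm{x^0}^2+(2L)^{2d}\delta^2/L^2 .
\]
Taking square roots and letting $\delta$ decrease to $\eta+L^2B$ proves \eqref{general_bound}.
\end{proof}

\begin{remark}
The vector $g^k=z^k-z^{k+1}$ is a subgradient at the origin of the objective of round $k$, and PB-M satisfies $\norm{q^{k+1}}\le\norm{q^k-g^k}$. If $g^k$ is random and centered given the past, this gives
\[
\mathbb E\norm{q^{k+1}}^2\le\mathbb E\norm{q^k}^2+\mathbb E\norm{g^k}^2,
\]
which is the form taken by the recurrence of \cite{PPI} for exact steps without strong convexity. Assumption~\ref{assump}$(ii)$ replaces centering by boundedness of the partial sums of the $g^k$. Passing to $\Phi_\delta$ removes the additive term altogether.
\end{remark}

\begin{theorem}\label{th_main}
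The following bounds hold, the first three for routing with directed links and $d=m(n-1)$.
\begin{enumerate}
\item[] \textup{[\textbf{Exact steps:}]} Under Assumption~\ref{assump}$(ii)$, for arbitrary capacities, PB-M satisfies
\[
\norm{q^k}_\infty\le\norm{q^0-z^0}+3\cdot4^dB\qquad\forall k\le K.
\]
\item[] \textup{[\textbf{Backpressure:}]} Under Assumption~\ref{assump}$(ii)$, backpressure satisfies
\[
\norm{q^k}_\infty\le\norm{q^0-z^0}+3\cdot4^d(B+R)\qquad\forall k\le K.
\]
\item[] \textup{[\textbf{Critical load:}]} On every $W$-admissible input, backpressure satisfies
\[
\norm{q^k}_\infty\le\norm{q^0}+3\cdot4^d(W+1)R\qquad\forall k\ge0.
\]
\item[] \textup{[\textbf{Load balancing:}]} Let $d=mn$ and let the links be undirected. Suppose that the input is $W$-admissible, that $\norm{b^k}_\infty\le R$, and that only existing jobs are removed. Then backpressure satisfies
\[
\norm{\bar q^k}_\infty\le\norm{\bar q^0}+11\cdot6^d\,WR\qquad\forall k\ge0.
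\]
\end{enumerate}
\end{theorem}
\begin{proof}
For $L=2$, inequality \eqref{general_bound} gives
\[
\norm{q^k}_\infty\le\norm{q^0-z^0}+B+4^d(2B+\eta/2).
\]

\noindent\textbf{Exact steps and backpressure}. Take $\eta=0$ in the first case. In the second, take $\eta=5R$, as allowed by Lemma~\ref{lem_bp}.

\vspace{5pt}

\noindent\textbf{Critical load}. By \eqref{admissible} there is a schedule $\{z^k\}$ that vanishes at both ends of every block. Arrivals are nonnegative, so each entry of $z^k$ decreases by at most $R$ per round. It is at least $-WR$ because it starts the block at zero, and at most $WR$ because it ends the block at zero. The previous case therefore applies with $z^0=0$, $B=WR$ and $K=\infty$.

\vspace{5pt}

\noindent\textbf{Load balancing}. Moves preserve the total of each job type. Hence $\{\bar q^k\}$ is a schedule for the arrivals $\bar b^k$, and $\ip{s}{\bar q}=\ip sq$ for every move $s$. This schedule is $5R$-proximal by Lemma~\ref{lem_bp}. Since $\norm{\bar b^k}_\infty\le2R$, the reference schedule given by \eqref{admissible} changes by at most $3R$ per entry and round, so $B=3WR$ is valid. With $L=\sqrt8$, inequality \eqref{general_bound} yields
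\[
\norm{\bar q^k}_\infty\le\norm{\bar q^0}+3WR+6^d\,\frac{29WR}{\sqrt8}\le\norm{\bar q^0}+11\cdot6^d\,WR. \qedhere
\]
\end{proof}

Neither protocol uses $B$ or $K$. For any input and any finite horizon, we may therefore take $\{z^k\}$ to be the best schedule in hindsight. In particular, the first two bounds hold on every sample path of a random input, whatever its tails or correlations.

\begin{remark}\label{rem_wireless}
Theorem~\ref{th_rec} also covers interference. Suppose that in each round the adversary specifies which collections of single-packet transmissions are feasible. Assume that subcollections of feasible collections are feasible, and that no node takes part in more than $R$ transmissions. Regard the whole network as one link of capacity one whose moves are the net effects of these collections. We may take $L=2nR$.

Max-Weight selects a best move at $v^k$ and cancels the transmissions for which no packet is left. There are at most $nR$ of these, each with differential at most $R$. Passing from $v^k$ to $q^{k+1}$ changes $\ip{s-s'}{\cdot}$ by at most $L^2$. Thus \eqref{general_bound} holds with $\eta=nR^2+L^2$.
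\end{remark}

\subsection{Power weights}

A well-studied variant of backpressure ranks the commodities by $q_{u,j}^\beta-q_{w,j}^\beta$ for some $\beta>0$. Equivalently, step 1 uses $\nabla\psi(v^k)$ in place of $v^k$, where
\[
\psi(x)=\frac1{1+\beta}\sum_{i=1}^d|x_i|^{1+\beta}.
\]
The same scheme of proof applies, although the constant is no longer explicit.

\begin{theorem}\label{th_power}
For every $d$ and $\beta>0$ there is a constant $C$ such that, for routing with directed links under Assumption~\ref{assump}$(ii)$, backpressure with exponent $\beta$ satisfies
\[
\norm{q^k}_\infty\le C\big(\norm{q^0}_\infty+B+R\big)\qquad\forall k\le K.
\]
In particular, it is stable on every $W$-admissible input.
\end{theorem}
\begin{proof}
\noindent\textbf{The potential}. Let $L=2$. The function $\psi$ is strictly convex, coercive and continuously differentiable. For $S\in\mathcal S$, its minimizer $y_S(x)$ over $x+\mathrm{span}\,S$ is therefore unique and continuous in $x$. Put $\Psi_S(x)=\psi(y_S(x))$ and $g_S(x)=\nabla\psi(y_S(x))$. The vector $g_S(x)$ is orthogonal to $S$, so convexity gives
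\begin{equation}\label{subgrad}
\Psi_S(x)\le\Psi_S(x')+\ip{g_S(x)}{x-x'}\qquad\forall x,x'.
\end{equation}
Let $\mathcal K=\{x:\psi(x)\le3\}$ and define
\begin{align*}
\omega_1(t)&=\sup\big\{\norm{\nabla\psi(x)-g_S(x)}:\ \psi(x)-\Psi_S(x)\le t\big\},\\
\omega_2(t)&=\sup\big\{\Psi_S(x)-\Psi_{S\cup\{a\}}(x):\ |\ip{a}{g_S(x)}|\le t\big\},
\end{align*}
where $x\in\mathcal K$, $S\in\mathcal S$ and $a\in\mathcal A\setminus\mathrm{span}\,S$. If $\psi(x)=\Psi_S(x)$, then $y_S(x)=x$. If $\ip{a}{g_S(x)}=0$, then $y_{S\cup\{a\}}(x)=y_S(x)$. Since $\mathcal K$ is compact and $\mathcal A$ is finite, the nondecreasing functions $\omega_1$ and $\omega_2$ thus tend to zero as $t\downarrow0$.

Set $\kappa_d=1$ and, for $r=d-1,\dots,0$, choose $\kappa_r>0$ so small that
\begin{equation}\label{offsets}
\kappa_r+\omega_2\big(\kappa_r+L\omega_1(\kappa_r)\big)<\kappa_{r+1}.
\end{equation}
Let $\Phi(x)=\max_{S\in\mathcal S}\{\Psi_S(x)+\kappa_{|S|}\}$. Then $\psi\le\Phi\le\psi+1$. We claim that if $x\in\mathcal K$, the set $S$ attains the maximum at $x$, and $a\in\mathcal A$, then
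\begin{equation}\label{sign2}
\ip{a}{\nabla\psi(x)}\le\kappa_0\quad\Longrightarrow\quad\ip{a}{g_S(x)}\le0 .
\end{equation}
Let $r=|S|$. Comparison with the empty set gives $\psi(x)-\Psi_S(x)\le\kappa_r$, and hence $\ip{a}{g_S(x)}\le\kappa_r+L\omega_1(\kappa_r)$. If this scalar product were positive, $a$ would lie outside $\mathrm{span}\,S$. By \eqref{offsets}, the set $S\cup\{a\}$ would then give a larger value than $S$. This proves \eqref{sign2}.

\vspace{5pt}

\noindent\textbf{Rescaling}. For $\epsilon>0$ put $\rho=(\norm{q^0}_\infty+B+R)/\epsilon$ and $x^k=(q^k-z^k)/\rho$. Then
\[
\norm{x^0}_\infty\le\epsilon,\qquad
\norm{x^{k+1}-x^k}_\infty\le2\epsilon,\qquad
\norm{x^{k+1}-v^k/\rho}_\infty\le\epsilon .
\]
The argument for \eqref{slack_old} shows that a used move $s$ satisfies $\ip{s-s'}{\nabla\psi(v^k)}\le R^\beta$ for all $s'\in\M_e$. By homogeneity, $\ip{s-s'}{\nabla\psi(v^k/\rho)}\le\epsilon^\beta$.

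Both $\psi$ and $\nabla\psi$ are uniformly continuous on bounded sets. We can therefore fix $\epsilon$, depending only on $d$ and $\beta$, so that $\psi(x^0)\le1$ and so that $\psi(x^k)\le2$ implies
\[
x^{k+1}\in\mathcal K,\qquad \ip{s-s'}{\nabla\psi(x^{k+1})}\le\kappa_0\quad\text{for all such $s,s'$}.
\]
We have $\Phi(x^0)\le2$. Suppose that $\Phi(x^k)\le2$, and let $S$ attain the maximum at $x^{k+1}$. The decomposition \eqref{decomp}, divided by $\rho$, and \eqref{sign2} give $\ip{g_S(x^{k+1})}{x^{k+1}-x^k}\le0$. By \eqref{subgrad}, $\Phi(x^{k+1})\le\Phi(x^k)$. By induction, $\psi(x^k)\le2$ for all $k\le K$, and therefore
\[
\norm{q^k}_\infty\le B+(2+2\beta)^{1/(1+\beta)}\rho .
\]
For a $W$-admissible input we may take $B=WR$, as before.
\end{proof}

\section{Worst-case examples}

For one destination, and for two job types, the known bounds at critical load are polynomial in $n$ \cite{ABBS,AKK}. We show that one more commodity makes them exponential. Both examples use a linear functional that increases whenever the protocol departs from the intended flow, as in the classical convergence proof for the perceptron \cite{MP}. They are inspired by the fact that two-commodity flows can encode general linear inequalities \cite{Itai}.

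\subsection{A static network with two commodities}

Let $F_1=F_2=1,\ F_3=2,\dots$ be the Fibonacci numbers.

\begin{theorem}\label{th_fib}
For every $r\ge4$ there is a static directed network with $n=2r$ nodes, unit capacities and two commodities, each receiving one packet per round, with the following properties. The input is $1$-admissible. Starting from empty queues, some schedule never stores more than one packet per queue, whereas backpressure, with any tie-breaking, reaches $\norm{q^k}_\infty\ge F_r$.
\end{theorem}
\begin{proof}
The nodes are $C_1,\dots,C_r$, $A_1,\dots,A_{r-2}$ and the destinations $t_1,t_2$. The \emph{own} commodity of $C_i$ and $A_i$ is $j(i)=1$ for odd $i$ and $j(i)=2$ for even $i$. The own commodity of $t_j$ is $j$. The \emph{path links} are
\[
C_{i+2}\to A_i\to C_i\quad(1\le i\le r-2),\qquad C_1\to t_1,\qquad C_2\to t_2,
\]
and the \emph{spare links} are
\[
C_i\to C_{i+1}\quad(3\le i<r),\qquad A_i\to t_{3-j(i)}\quad(1\le i\le r-2).
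\]
In every round, $C_r$ and $C_{r-1}$ each receive one packet of their own commodity.

The path links form two disjoint paths, and forwarding along them stores at most one packet per queue. Let the \emph{intended} move $s_e^*$ carry the own commodity on a path link and be $0$ on a spare link. Then $b^k+\sum_es_e^*=0$, so the input is $1$-admissible.

Define $y\in\zset^d$ by listing its entries for the own and the other commodity:
\[
C_i:\ (3^i,\ 3^{i-1}+1),\qquad A_i:\ (3^i+1,\ -1),\qquad t_j:\ (0,\ 3^r).
\]
Its differentials are as follows, where ``own'' refers to the tail of the link:
\[
\begin{array}{l|l|l}
\text{link}&\text{own commodity}&\text{other commodity}\\\hline
C_{i+2}\to A_i&8\cdot3^i-1&3^{i+1}+2\\
A_i\to C_i&1&-3^{i-1}-2\\
C_j\to t_j&3^j&3^{j-1}+1-3^r\\\hline
C_i\to C_{i+1}&-1&3^{i-1}+1-3^{i+1}\\
A_i\to t_{3-j(i)}&3^i+1-3^r&-1
\end{array}
\]
On a path link the own differential is positive and strictly the larger one. On a spare link both are negative. Hence $s_e^*$ is the unique minimizer of $\ip sy$ over $\M_e$.

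All data are integers, so each link performs a single move $s_e^k$ in round $k$, and
\[
\ip{y}{q^{k+1}-q^k}=\sum_e\ip{y}{s_e^k-s_e^*}\ge1
\]
unless every link performs its intended move. The queues are bounded by Theorem~\ref{th_main}. There is therefore a round $k$ in which every link performs its intended move.

In that round, let $(h_i,h_i')$ and $(a_i,a_i')$ be the own and other entries of $v^k$ at $C_i$ and $A_i$. Every path link selected its own commodity, so
\[
h_1,h_2\ge1,\qquad a_i\ge h_i+1,\qquad h_{i+2}-a_i\ge\max\{1,\ h'_{i+2}-a_i'\}.
\]
In particular, the tail of each spare link holds at least two packets of its own commodity. Its only other outgoing link requests one packet of that commodity. Any request by the spare link would thus have been served. Since it stayed idle, both of its differentials are nonpositive. This gives $a_i'=0$ for all $i$, and $h'_{i+1}\ge h_i$ for $3\le i<r$. Consequently,
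\[
h_{i+2}\ge a_i+h'_{i+2}\ge h_i+h_{i+1}+1\qquad(2\le i\le r-2).
\]
From $h_2\ge1$ and $h_3\ge3$ we get $h_r\ge F_r+1$. Only one of these packets arrived in round $k$, so $\norm{q^k}_\infty\ge F_r$.
\end{proof}

\noindent In this example we may take $B=1$ and $R=n$. Commodities without traffic and isolated nodes can be added freely. Together with Theorem~\ref{th_main}, this shows that for each fixed $m\ge2$ the smallest valid factor in front of $B+R$ is $2^{\Theta(n)}$.

\subsection{Undirected load balancing with three job types}

\begin{theorem}\label{th_three}
For every $r\ge1$ there is a periodic $2$-admissible input on $9r+3$ nodes, with undirected links of unit capacity and three job types, on which backpressure, started from equal loads, creates a difference of at least $2^{r-1}$ between two loads of the same type.
\end{theorem}
\begin{proof}
Start with all loads equal to $2^r+2$, and suppose that all differences stay below $2^{r-1}$. The input below restores the total of each type every two rounds. The loads then remain bounded, and large enough for all the removals we prescribe.

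\vspace{5pt}

\noindent\textbf{Enforcing comparisons}. A \emph{test} $(u,w,i)$ lasts two rounds. In the first, one job of type $i$ is added at $w$, and only the link $\{u,w\}$ is available. In the second, no link is available, one job of type $i$ is added at $u$, and two are removed at $w$. The test is \emph{passed} if the link moves a job of type $i$ from $u$ to $w$. In that case the loads return to their previous values. Hence every sequence of tests is $2$-admissible.

Write $\sigma_{ij}(u)=q_{u,i}-q_{u,j}$, with the loads taken before the test. Passing $(u,w,i)$ implies
\[
q_{u,i}-q_{w,i}-1\ge q_{u,j}-q_{w,j}\qquad(j\neq i),
\]
and so $\sigma_{ij}(u)>\sigma_{ij}(w)$.

Consider a finite system of \emph{comparisons} $\sigma_{ij}(u)>\sigma_{ij}(u')$ that is satisfied by some real vector $y$. For each comparison, add a new node $w$ and the two tests $(u,w,i)$ and $(u',w,j)$. The input repeats all tests cyclically. Extend $y$ to $w$ by
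\[
y_{w,i}=\tau-M,\qquad y_{w,j}=-M,\qquad y_{w,l}=0,
\]
where $l$ is the third type and $\tau$ lies strictly between the two sides of the comparison at $y$. For large $M$, the passing move of each test is the unique minimizer of $\ip sy$ on its link.

A failed test therefore increases $\ip yq$ by at least a fixed positive amount, while a passed test leaves $q$ unchanged. As the loads are bounded, only finitely many tests fail. Afterwards, a single load vector passes all tests. It satisfies $\sigma_{ij}(u)>\sigma_{ij}(w)>\sigma_{ij}(u')$ for every comparison.

\vspace{5pt}

\noindent\textbf{Doubling}. Take nodes $o$, $T_0,\dots,T_r$, $X_1,\dots,X_r$ and $Y_1,\dots,Y_r$. Put $\tilde\sigma_{ij}=\sigma_{ij}-\sigma_{ij}(o)$, and note that $\tilde\sigma_{13}=\tilde\sigma_{12}+\tilde\sigma_{23}$. Impose $\tilde\sigma_{13}(T_0)>0$ and, for $1\le p\le r$,
\begin{align*}
\tilde\sigma_{13}(X_p)&>\tilde\sigma_{13}(T_{p-1}),&
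\tilde\sigma_{23}(X_p)&<0,&
\tilde\sigma_{12}(T_p)&>\tilde\sigma_{12}(X_p),\\
\tilde\sigma_{13}(Y_p)&>\tilde\sigma_{13}(T_{p-1}),&
\tilde\sigma_{12}(Y_p)&<0,&
\tilde\sigma_{23}(T_p)&>\tilde\sigma_{23}(Y_p).
\end{align*}
These are $6r+1$ comparisons on $3r+2$ nodes, which gives $9r+3$ nodes in total. They can be satisfied by choosing the values at $X_p$, $Y_p$ and $T_p$ successively for $p=1,\dots,r$.

The first line forces $\tilde\sigma_{12}(T_p)>\tilde\sigma_{13}(T_{p-1})$, and the second forces $\tilde\sigma_{23}(T_p)>\tilde\sigma_{13}(T_{p-1})$. Adding them gives $\tilde\sigma_{13}(T_p)>2\tilde\sigma_{13}(T_{p-1})$. The loads are integers, so $\tilde\sigma_{13}(T_0)\ge1$, and thus
\[
(q_{T_r,1}-q_{o,1})-(q_{T_r,3}-q_{o,3})=\tilde\sigma_{13}(T_r)\ge2^r .
\]
One of the two differences is at least $2^{r-1}$ in absolute value, contrary to our supposition.
\end{proof}

\section{Conclusion}

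Viewing backpressure as an inexact minibatch proximal step, we proved that it is stable on every routing input with bounded capacities on which any schedule is stable. This includes critical load with many commodities and adversarial links. For a fixed number $m\ge2$ of commodities, its worst-case loss against a clairvoyant schedule is $2^{\Theta(n)}$.

Two questions are left open. When $m$ grows with $n$, our bounds leave a gap between $2^{\Omega(n)}$ and $2^{\mathcal O(mn)}$. The lower bounds are also specific to backpressure, and we do not know whether another local protocol achieves a polynomial factor under Assumption~\ref{assump}.

\end{document}
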